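\documentclass[pra,twocolumn]{revtex4-2}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{bm}
\usepackage{braket}
\usepackage{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{An Elementary Proof of the Quadratic Quantum Speedup for Perceptron Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A perceptron can be trained by sampling hyperplanes and searching for one that classifies all the data correctly.
For $N$ data elements with margin $\gamma$, Liao, Sanders and Byrnes obtained the quantum query complexity $\Theta(\sqrt{N/\gamma})$ from quantum counting, search on bounded-error inputs, and the lower bound for AND-OR trees.
We give a short proof that invokes none of these results.
The algorithm alternates a Grover step on the data index with a small fixed rotation, and measures at a random time.
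Its state moves at a small constant speed, and this alone keeps the amplitude on wrong hyperplanes small at all times.
No phase estimation, recursion or verification of candidates is needed, and the number of solutions need not be known.
The matching lower bound is a direct adversary calculation.
Like the original proof, ours assumes that a sampled hyperplane separates the data with probability $\Omega(\gamma)$.
We state this assumption explicitly and show that the theorem is false if it is dropped.
\end{abstract}

\maketitle

\section{Introduction}

Grover's algorithm~\cite{Grover} speeds up exhaustive search quadratically, which makes it a natural tool for learning problems.
One of the most basic is perceptron training~\cite{Rosenblatt}, the task of finding a hyperplane that separates $N$ labeled points.
Wiebe, Kapoor and Svore~\cite{WKS} proposed to sample $K=\Theta(1/\gamma)$ Gaussian hyperplanes, where $\gamma$ is the margin, and to search among them with $O(N\sqrt K)$ queries.
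Liao, Sanders and Byrnes~\cite{LSB} showed that this search has complexity $\Theta(\sqrt{NK})$.
Their main theorem is the resulting bound $\Theta(\sqrt{N/\gamma})$.

The difficulty lies in the upper bound.
Testing one hyperplane takes $O(\sqrt N)$ queries, but the test can err, and its errors add up inside an outer search.
Suppressing them by repetition costs a logarithmic factor~\cite{BCW}.
Reference~\cite{LSB} builds the test from phase estimation and avoids the logarithm by citing H{\o}yer, Mosca and de Wolf~\cite{HMW}, whose algorithm recursively interleaves amplitude amplification with error reduction, tries each scale for the number of solutions, and verifies the candidates.

There are other ways to remove the logarithm.
Formula evaluation and span programs~\cite{ACRSZ,Reichardt} decide whether a solution exists by analyzing the spectrum of a quantum walk, and a further reduction then finds one.
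Loop composition~\cite{JMN} likewise treats the decision problem, by phase estimation.
Transducers allow bounded-error subroutines to be purified and composed~\cite{BJY,BJ}, and have recently removed the analogous logarithm from ground-state preparation~\cite{JSWW,CGWZ}.
That route requires constructing the transducers, composing them, and converting the result into an algorithm.
All these methods apply well beyond the present problem.

In this paper, we show that the present problem needs much less.
We follow two real amplitudes under a single fixed unitary, using the triangle inequality and the fact that two reflections of a plane make a rotation.
The ingredients of the algorithm have precedents.
Coupling an extra state to the uniform superposition, in resonance with the solution, is the idea of Romanelli, Auyuanet and Donangelo~\cite{RAD}; see also Ref.~\cite{WHW}.
Tulsi controlled a search iteration with one ancilla~\cite{Tulsi08}, and searched under many constraints by giving non-solutions pairs of opposite eigenphases~\cite{Tulsi15}.
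The random stopping time is due to Boyer, Brassard, H{\o}yer and Tapp~\cite{BBHT}.
Our contribution is the combination of these ingredients with the inner Grover step, and its analysis in Lemmas~\ref{lem:leak} and~\ref{lem:upper}.
The lower bound is Ambainis's adversary argument~\cite{Ambainis}, written out for this problem.

One point about the statement needs care.
To pass from $K$ to $\gamma$, Ref.~\cite{LSB} quotes from Ref.~\cite{WKS} that a Gaussian hyperplane separates the data with probability $\Theta(\gamma)$.
Sun, Roget, Di Molfetta and Kadri~\cite{Sun} showed that this does not follow from the margin alone.
We therefore prove the bound $\Theta(\sqrt{NK})$ unconditionally, and make the sampling estimate a hypothesis of the bound $\Theta(\sqrt{N/\gamma})$.
Appendix~\ref{app:counter} shows that no algorithm attains the latter bound on all data sets of margin $\gamma$.

Section~\ref{sec:background} fixes the model, Sec.~\ref{sec:idea} explains the idea, and Sec.~\ref{sec:proof} proves the upper bound.
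The lower bound and the main theorem are in Sec.~\ref{sec:optimality}, and Sec.~\ref{sec:conclusion} concludes.

\section{Background}
\label{sec:background}

\subsection{Perceptrons}

Write $[N]=\{0,\ldots,N-1\}$.
A data set consists of points $\bm x_i$ in the unit ball of $\mathbb R^M$ with labels $y_i=\pm1$, for $i\in[N]$.
A hyperplane $\bm p=(\bm w,b)\in\mathbb R^{M+1}$ classifies the $i$th element correctly if
\begin{equation}
y_i(\bm w\cdot\bm x_i+b)>0 .
\end{equation}
The data are separated by margin $\gamma$ if some hyperplane with $\|\bm w\|=1$ makes the left side at least $\gamma$ for every $i$.

\subsection{Version space training}

The hyperplanes that classify every element correctly form the \textit{version space}.
Draw $\bm p_0,\ldots,\bm p_{K-1}$ independently from the standard Gaussian distribution on $\mathbb R^{M+1}$, and let $\mu$ be the probability that one such sample lies in the version space.
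The sampling hypothesis is
\begin{equation}
\label{eq:sampling}
\mu\ge c\gamma ,
\end{equation}
where $c>0$ is a fixed constant.
Decreasing $c$ only weakens the hypothesis, so we take $c\le1/4$.

Let $f(i,j)=1$ if $\bm p_j$ classifies the $i$th element correctly, and $f(i,j)=0$ otherwise.
The data are accessed through
\begin{equation}
U_f\ket{i,j}=(-1)^{f(i,j)}\ket{i,j}.
\end{equation}
As in Ref.~\cite{LSB}, a query may be controlled by a qubit.
We view $f$ as an $N\times K$ matrix, and call a column \textit{good} if all its entries are $1$ and \textit{bad} otherwise.
Training is then an instance of the following problem.

\begin{problem}[Multi-criterion search~\cite{LSB}]
\label{prob:search}
Given $U_f$ for an arbitrary $f:[N]\times[K]\to\{0,1\}$, return the index of a good column, or $-1$ if there is none.
The answer must be correct with probability at least $2/3$.
\end{problem}

\subsection{The Grover rotation}

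Let $\ket u=N^{-1/2}\sum_i\ket i$.
The Grover step on the data index is
\begin{equation}
G=\bigl[(I-2\ket u\!\bra u)\otimes I\bigr]U_f .
\end{equation}
It acts on each column separately, and the sign is chosen so that $G$ fixes $\ket u\ket j$ when column $j$ is good.

Suppose column $j$ is bad, and write its fraction of zeros as $\sin^2\theta_j\ge1/N$, with $0<\theta_j\le\pi/2$.
Then
\begin{equation}
\ket u\ket j=\cos\theta_j\ket{1_j}+\sin\theta_j\ket{0_j},
\end{equation}
where $\ket{1_j}$ and $\ket{0_j}$ are the uniform superpositions over the ones and the zeros of the column.
On the real plane that they span, $G$ is a product of two reflections with normals $\ket{1_j}$ and $\ket u\ket j$.
It is therefore a rotation by $2\theta_j$, and moves each vector by $2\sin\theta_j$ times its length.
If the column has no ones, the plane is replaced by the line through $\ket{0_j}$, where $G=-I$ and the same conclusion holds.

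Let $\mathcal B$ be the orthogonal sum of these planes and lines over all bad columns.
Then $G$ preserves $\mathcal B$, and
\begin{equation}
\label{eq:gap}
\|Ge-e\|\ge\frac{2}{\sqrt N}\,\|e\|\qquad\text{for all }e\in\mathcal B .
\end{equation}

\section{Training with a slow rotation: the basic idea}
\label{sec:idea}

We first describe the mechanism informally.
Add one state $\ket*$ that is fixed by $G$, and start there.
Before each application of $G$, rotate $\ket*$ toward the uniform superposition of all pairs $(i,j)$ by an angle $\epsilon$ that is a small multiple of $1/\sqrt N$.

The first step moves the state by at most $\epsilon$.
Every step applies the same unitary, so every later step moves it by exactly the same distance.
Amplitude in the bad columns, however, is turned by $G$ at a rate of at least $2/\sqrt N$.
A state that moves so slowly can thus have only about $\epsilon\sqrt N$ of its amplitude there, however long the iteration runs.
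This is why errors do not accumulate.

In the good columns, $G$ leaves the incoming amplitude alone.
If there are $m$ of them, it builds up at a rate of about $\epsilon\sqrt{m/K}$, and becomes constant after $O(\sqrt{NK/m})$ steps.
Stopping at a random time removes the need to know $m$.

\section{Training with a slow rotation: detailed proof}
\label{sec:proof}

Adjoin a unit vector $\ket*$ orthogonal to all $\ket{i,j}$, and set $G\ket*=\ket*$.
Define
\begin{equation}
\ket s=\frac1{\sqrt{NK}}\sum_{i,j}\ket{i,j},\qquad
\epsilon=\frac1{100\sqrt N}.
\end{equation}
Let $V$ be the rotation
\begin{equation}
\begin{aligned}
V\ket*&=\cos\epsilon\ket*+\sin\epsilon\ket s,\\
V\ket s&=\cos\epsilon\ket s-\sin\epsilon\ket*,
\end{aligned}
\end{equation}
extended by the identity on the orthogonal complement, so that $\|V-I\|\le\epsilon$.
One flag qubit realizes this space: encode $\ket*$ as $\ket0\ket s$ and $\ket{i,j}$ as $\ket1\ket{i,j}$.
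Then $G$ costs one controlled query and $V$ costs none.

\begin{algo}
\label{alg:search}
Let $T=2\lceil50\sqrt{NK}\rceil$.
Perform $500$ independent runs of the following two steps.
\begin{enumerate}
\item Choose $t\in[T]$ uniformly at random.
\item Prepare $\ket{\psi_t}=(GV)^t\ket*$ and measure it, obtaining either $*$ or a pair $(i,j)$.
\end{enumerate}
Return $j$ from the first pair obtained, or $-1$ if every outcome is $*$.
\end{algo}

Let $m$ be the number of good columns, and let $\ket g$ be the uniform superposition over all their entries.
Thus $G\ket g=\ket g$ and $\braket{g|s}=\sqrt{m/K}$.
The real span of $\ket*$, $\ket g$ and $\mathcal B$ is preserved by $G$.
It contains $\ket s$, so it is also preserved by $V$.
Hence
\begin{equation}
\ket{\psi_t}=\alpha_t\ket*+\beta_t\ket g+\ket{e_t}
\end{equation}
with $\alpha_t,\beta_t$ real and $e_t\in\mathcal B$.
If $m=0$, the middle term is absent.
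The measurement gives a good column with probability $\beta_t^2$ and a bad column with probability $\|e_t\|^2$.

\begin{lemma}
\label{lem:leak}
For every $t\ge0$, we have $\|\psi_{t+1}-\psi_t\|\le\epsilon$ and $\|e_t\|\le1/100$.
\end{lemma}

\begin{proof}
Since $G$ fixes $\ket*$,
\begin{equation}
\ket{\psi_{t+1}}-\ket{\psi_t}=(GV)^tG(V-I)\ket* ,
\end{equation}
which has norm at most $\epsilon$.
So does $\psi_{t+1}-G\psi_t=G(V-I)\psi_t$.
By Eq.~\eqref{eq:gap} and the triangle inequality,
\begin{equation}
\frac2{\sqrt N}\|e_t\|\le\|Ge_t-e_t\|=\|G\psi_t-\psi_t\|\le2\epsilon .
\end{equation}
Thus $\|e_t\|\le\epsilon\sqrt N=1/100$.
\end{proof}

\begin{lemma}
\label{lem:upper}
Algorithm~\ref{alg:search} solves Problem~\ref{prob:search} with $O(\sqrt{NK})$ queries and error probability below $1/10$.
\end{lemma}

\begin{proof}
The algorithm makes fewer than $500T$ queries.
By Lemma~\ref{lem:leak}, the probability that any run gives a bad column is at most $500\cdot10^{-4}=1/20$.
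This settles the case $m=0$.

Let $m\ge1$ and put $\omega=\epsilon\sqrt{m/K}$.
Since $G$ fixes $\ket g$, and $V-I$ maps into the span of $\ket*$ and $\ket s$,
\begin{align}
\beta_{t+1}-\beta_t
&=\sqrt{m/K}\,\bra s(V-I)\ket{\psi_t}\nonumber\\
&=\sqrt{m/K}\,\bigl[\alpha_t\sin\epsilon-(1-\cos\epsilon)\braket{s|\psi_t}\bigr].
\end{align}
The first line, and the second together with $(\epsilon-\sin\epsilon)+(1-\cos\epsilon)\le\epsilon^2\le\epsilon/100$, give respectively
\begin{equation}
\label{eq:drift}
|\beta_{t+1}-\beta_t|\le\omega,\qquad
|\beta_{t+1}-\beta_t-\omega\alpha_t|\le\frac{\omega}{100}.
\end{equation}

Let $\tau=\lceil1/(2\omega)\rceil\le T/2$.
We claim that for every $t$,
\begin{equation}
\label{eq:pair}
\max\bigl(|\beta_t|,|\beta_{t+\tau}|\bigr)\ge1/6 .
\end{equation}
Suppose $|\beta_t|<1/6$.
For $t\le r<t+\tau$, Eq.~\eqref{eq:drift} gives $|\beta_r|<1/6+1/2=2/3$.
Hence $\alpha_r^2\ge1-4/9-10^{-4}$, and $|\alpha_r|>0.7$.
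These $\alpha_r$ all have the same sign, because they are real and consecutive ones differ by at most $\epsilon$.
By Eq.~\eqref{eq:drift}, each of the $\tau$ steps therefore moves $\beta$ in the same direction by at least $0.69\,\omega$.
The total displacement exceeds $1/3$, which proves Eq.~\eqref{eq:pair}.

The $T/2$ pairs $\{t,t+\tau\}$ with $0\le t<T/2$ lie in $[T]$, and each time belongs to at most two of them.
So $|\beta_t|\ge1/6$ for at least a quarter of all $t\in[T]$, and each run gives a good column with probability at least $1/144$.
The probability that no run does so is at most $\exp(-500/144)<1/20$.
Adding the two error probabilities finishes the proof.
\end{proof}

\section{Optimality}
\label{sec:optimality}

We apply Ambainis's argument~\cite{Ambainis} directly to the search problem.
This gives the lower bound even when a solution is promised to exist.

\begin{lemma}
\label{lem:lower}
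Problem~\ref{prob:search} requires $\Omega(\sqrt{NK})$ queries.
For $K\ge2$, this remains true under the promise that exactly one column is good.
\end{lemma}

\begin{proof}
Let $K\ge2$.
For $a\in[N]^K$ and $j\in[K]$, let $f_{a,j}$ be the matrix whose zeros are exactly the entries $(a_l,l)$ with $l\ne j$.
Its only good column is $j$.
Defer all measurements of the algorithm to the end, and let $\phi_{a,j}$ be its state on this input at a given moment.
Choose $a$ and an ordered pair $j\ne k$ uniformly and independently, and consider
\begin{equation}
D=\mathbb E\,\bigl|\braket{\phi_{a,j}|\phi_{a,k}}\bigr| .
\end{equation}
Initially $D=1$.
At the end, the two states give the answer $j$ with probabilities at least $2/3$ and at most $1/3$.
Their trace distance is then at least $1/3$, so $D\le\sqrt{8/9}$.

Only queries change $D$.
Let $P_l$ project onto the states that query the entry $(a_l,l)$.
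The two oracles differ only on the ranges of $P_j$ and $P_k$, so one query changes the inner product by at most
\begin{equation}
2\|P_j\phi_{a,j}\|\|P_j\phi_{a,k}\|+2\|P_k\phi_{a,k}\|\|P_k\phi_{a,j}\| .
\end{equation}
The state $\phi_{a,j}$ does not depend on $a_j$, and $\phi_{a,k}$ does not depend on $j$.
Averaging over $a_j$ and over $j$, respectively, gives
\begin{equation}
\mathbb E\|P_j\phi_{a,j}\|^2\le\frac1N,\qquad
\mathbb E\|P_j\phi_{a,k}\|^2\le\frac1{K-1}.
\end{equation}
By the Cauchy--Schwarz inequality and the symmetry between $j$ and $k$, one query changes $D$ by at most $4/\sqrt{N(K-1)}$.
Thus $\Omega(\sqrt{NK})$ queries are needed.

Finally, an algorithm for $K=1$ solves the promise problem with $K=2$ by testing one column, so it needs $\Omega(\sqrt N)$ queries.
\end{proof}

Lemmas~\ref{lem:upper} and~\ref{lem:lower} show that multi-criterion search has complexity $\Theta(\sqrt{NK})$ for all $N$ and $K$.
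Taking $K=\Theta(1/\gamma)$ gives the main theorem of Ref.~\cite{LSB}.
As there, the lower bound refers to the worst case of the search problem.

\begin{theorem}
\label{thm:main}
Let $N\ge2$ and $0<\gamma\le1/2$.
Consider data sets of size $N$, in arbitrary dimension, that are separated by margin $\gamma$ and satisfy Eq.~\eqref{eq:sampling}.
Version space training with $K=\lceil2/(c\gamma)\rceil$ Gaussian hyperplanes has query complexity $\Theta(\sqrt{N/\gamma})$, in the following sense.
\begin{enumerate}
\item[(a)] With $O(\sqrt{N/\gamma})$ queries, Algorithm~\ref{alg:search} finds a hyperplane that classifies all the data correctly, with probability greater than $2/3$ over the sample and the algorithm.
\item[(b)] Any algorithm that finds such a hyperplane in the sample with probability at least $2/3$, whenever the sample contains one, makes $\Omega(\sqrt{N/\gamma})$ queries in the worst case.
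\end{enumerate}
\end{theorem}

\begin{proof}
The sample misses the version space with probability $(1-\mu)^K\le\exp(-2)$.
By Lemma~\ref{lem:upper}, the total failure probability is below $\exp(-2)+1/10<1/3$, which proves (a).
Part (b) follows from Lemma~\ref{lem:lower}, since Appendix~\ref{app:realize} shows that every matrix $f$ arises from a data set of the stated kind.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have given a self-contained proof that finding a separating hyperplane among $K$ candidates takes $\Theta(\sqrt{NK})$ queries, and hence $\Theta(\sqrt{N/\gamma})$ queries under the sampling hypothesis.
The work previously done by phase estimation and recursive error reduction is done by Lemma~\ref{lem:leak}, which bounds the amplitude on wrong answers uniformly in time.
The circuit also becomes smaller: the iteration acts on the two index registers and one flag qubit, with no counting register.
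We have not optimized the constants, and we have not addressed the cost of building $U_f$ from elementary gates.

\appendix

\section{Realizing a matrix by a data set}
\label{app:realize}

Reference~\cite{LSB} identifies training with Problem~\ref{prob:search} for arbitrary $f$.
Here we justify that identification.
We show that for large $M$, with probability at least $0.99$ over the sample, every $f:[N]\times[K]\to\{0,1\}$ comes from a data set that is separated by margin $\gamma$ and has $\gamma/4<\mu<\gamma/3$.
The data are chosen after the sample, so Theorem~\ref{thm:main}(b) holds even for algorithms that know the hyperplanes.

Let $W$ be the $K\times M$ matrix with rows $\bm w_j$, and let $\bm b$ be the vector of biases.
For $M>K$, the matrix $W$ almost surely has rank $K$, and the point
\begin{equation}
\bm z=-W^{\mathsf T}(WW^{\mathsf T})^{-1}\bm b
\end{equation}
lies on all $K$ hyperplanes.
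By the law of large numbers, $WW^{\mathsf T}/M\to I$ as $M\to\infty$.
So for large $M$ we have $\|\bm z\|^2=\bm b^{\mathsf T}(WW^{\mathsf T})^{-1}\bm b\le1/4$ with probability at least $0.99$.

Fix such a sample and a unit vector $\bm v\in\ker W$, and put $y_i=(-1)^i$.
Since $W$ has rank $K$, its row space contains vectors $\bm d_i$ with $y_i\,\bm w_j\cdot\bm d_i=2f(i,j)-1$ for all $j$.
For small $\eta>0$, the points
\begin{equation}
\bm x_i=\bm z+\gamma y_i\bm v+\eta\bm d_i
\end{equation}
lie in the unit ball and satisfy
\begin{equation}
y_i(\bm w_j\cdot\bm x_i+b_j)=\eta\,[2f(i,j)-1],\qquad
y_i\,\bm v\cdot\bm x_i=\gamma .
\end{equation}
Thus they realize $f$ and are separated by margin $\gamma$.

As $\eta\to0$, bounded convergence shows that $\mu$ tends to the probability that a fresh Gaussian hyperplane satisfies $\gamma\,\bm w\cdot\bm v>|\bm w\cdot\bm z+b|$.
Since $\bm v\perp\bm z$, the variables $\bm w\cdot\bm v$ and $\bm w\cdot\bm z+b$ are independent centered Gaussians, with variances $1$ and $1+\|\bm z\|^2$.
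The limit is therefore the measure of a planar wedge,
\begin{equation}
\frac1\pi\arctan\frac{\gamma}{\sqrt{1+\|\bm z\|^2}} .
\end{equation}
It lies strictly between $\gamma/4$ and $\gamma/3$, because $11x/12\le\arctan x\le x$ for $0\le x\le1/2$.
Any sufficiently small $\eta$ now gives the required data set.

\section{The sampling hypothesis cannot be dropped}
\label{app:counter}

For a hidden string $\sigma\in\{\pm1\}^M$, take the $N=2M$ labeled points
\begin{equation}
(\sigma_l\bm e_l,+1),\quad(-\sigma_l\bm e_l,-1),\qquad l\in[M],
\end{equation}
where $\bm e_l$ are the standard basis vectors.
The hyperplane $(\sigma/\sqrt M,0)$ separates them by margin $\gamma=1/\sqrt M$.
Every $(\bm w,b)$ in the version space satisfies $\sigma_lw_l>|b|$ for all $l$, and so reveals $\sigma$.

Consider a list of hyperplanes of any length, sampled independently of $\sigma$.
Each entry $f(i,j)$ depends on a single bit of $\sigma$, so a query to $U_f$ can be simulated with two queries to $\sigma$.
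Computing the parity of $M$ bits with bounded error requires at least $M/2$ quantum queries~\cite{BBCMW}.
Training on these data therefore requires at least $M/4$ queries to $U_f$, whereas $\sqrt{N/\gamma}=\sqrt2\,M^{3/4}$.
Hence the margin alone does not imply an $O(\sqrt{N/\gamma})$ bound for any algorithm.

\end{document}
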